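\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,bbm,cite}
\usepackage[title]{appendix}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\gap}[1]{\mathcal{R}_{\mathrm{BER}}(#1)-\hat{\mathcal{R}}_{\mathrm{BER}}(#1)}
\newcommand{\sign}{\operatorname{sign}}

\title{A Counting Proof of the Generalization Bound for\\ Neural Belief Propagation Decoders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A neural belief propagation (NBP) decoder is a message passing decoder whose edge weights are learned from noisy codewords. Adiga, Xiao, Tandon, Vasi\'c and Bose bounded the difference between its true and training bit-error-rates in terms of the code parameters, the number of iterations and the number of training samples. We give a short proof of their bound, with the same constants. The proof counts the decisions that the decoders can make on a training set, using one induction on the iterations and one dimension count. It needs no Lipschitz estimates, matrix norms, covering numbers or entropy integral. It covers hard decisions, soft outputs, irregular codes and unbounded inputs at once. The original proof assumes that certain parameters are large enough. We use one explicit condition in place of this assumption, and show that the bound is false if no condition is imposed.
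\end{abstract}

\section{Introduction}

Trained neural networks are now a common way to improve channel decoders. A prominent example is \textit{neural belief propagation} (NBP), in which the messages on the Tanner graph are multiplied by weights that are fitted to data \cite{nachmani2016,nachmani2018}. The weights are chosen using finitely many noisy codewords, so the bit-error-rate (BER) seen in training can understate the true BER. The difference is called the generalization gap.

Several works bound this gap for learned decoders. Weinberger \cite{weinberger} treats nearest neighbor decoders through their growth function, and Tsvieli and Weinberger \cite{tsvieli} treat maximum margin decoders. For NBP decoders, Adiga et al.\ \cite[Theorem~1]{adiga} obtain a bound of order $d_vT\sqrt{n/m}$, up to a logarithmic factor. Here $n$ is the blocklength, $d_v$ the variable node degree, $T$ the number of iterations and $m$ the number of samples. Their proof reduces the gap to bit-wise Rademacher complexities and applies Dudley's entropy integral. It then derives Lipschitz constants for four families of weight matrices from spectral norm bounds, and multiplies covering numbers of sparse matrices. Zhang et al.\ \cite{zhang} recently carried this method over to Transformer decoders. We know of no other proof of the NBP bound.

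One could shorten that proof by rounding the weights to a grid and taking a union bound. However, both versions need the output to be continuous in the weights, and the hard decisions that enter the BER are not. Indeed, the outputs are binary in \cite[Appendix~A]{adiga}, whereas they are sigmoid values in \cite[Lemma~1]{adiga}. This leads to the question: \textit{Is there a short argument that proves the bound for the BER itself?}

Our answer adapts two known ideas. The first is to partition the parameter space, layer by layer, into sets on which the network is polynomial. This is due to Bartlett, Maiorov and Meir \cite{bmm}; see also \cite{gj,bhlm}. That method relies on bounds from real algebraic geometry, such as Warren's theorem on sign patterns \cite{warren}. A weak form of Warren's theorem suffices here, and we prove it in full. Its proof uses the second idea: perturbing a polynomial by a sum of high even powers makes its critical points countable by linear algebra. This device comes from the critical point method \cite{bpr} and from polynomial optimization \cite{hj}.

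\medskip
\noindent\textbf{Main Contributions:}
\begin{enumerate}
\item \textit{A short proof of the NBP bound}: We derive \cite[Theorem~1]{adiga} from two elementary lemmas. We quote only the textbook Rademacher inequality, which is also the starting point of \cite{adiga}, and Massart's lemma for finite sets. The unquantified largeness assumptions of the original proof are replaced by the explicit condition \eqref{eq:range}.
\item \textit{A wider scope from the same argument}: The proof applies directly to hard decisions, and soft outputs follow by averaging. The count does not use regularity of the code, or any bound on the weights or the inputs.
\end{enumerate}

\section{Preliminaries and Problem Statement}

Fix a binary linear code of blocklength $n$ and a Tanner graph for it, with edge set $\mathcal{E}$. Write $\mathcal{V}(l)$ for the checks adjacent to variable node $l$, and $\mathcal{P}(c)$ for the variable nodes adjacent to check $c$. Variable node $l$ has degree $d_{v_l}\geq1$, and every check has degree at least two. For a regular code, all $d_{v_l}$ equal $d_v$. Logarithms are natural.

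The decoder receives a vector $\bm\lambda\in\mathbb{R}^n$ of log-likelihood ratios. Starting from $\mathbf{p}_0=\mathbf{0}$, it computes, for $t=1,\dots,T$ and each edge $\{l,c\}$,
\begin{align}
\mathbf{v}_t[\{l,c\}]&=\mathbf{W}_1^{(t)}[\{l,c\},l]\,\bm\lambda[l]+\sum_{c'\in\mathcal{V}(l)\setminus c}\mathbf{W}_2^{(t)}[\{l,c\},\{l,c'\}]\,\mathbf{p}_{t-1}[\{l,c'\}],\label{eq:v}\\
\mathbf{p}_t[\{l,c\}]&=\Big(\prod_{l'\in\mathcal{P}(c)\setminus l}\sign\mathbf{v}_t[\{l',c\}]\Big)\min_{l'\in\mathcal{P}(c)\setminus l}\big|\mathbf{v}_t[\{l',c\}]\big|.\label{eq:p}
\end{align}
The min-sum rule \eqref{eq:p} is the check rule analyzed in \cite{adiga} (see Lemma~2 there). Its value does not depend on the convention for $\sign 0$, and we take $\sign 0=1$. The output layer computes
\begin{align}
\mathbf{o}[l]=\mathbf{W}_4[l,l]\,\bm\lambda[l]+\sum_{c\in\mathcal{V}(l)}\mathbf{W}_3[l,\{l,c\}]\,\mathbf{p}_T[\{l,c\}].\label{eq:o}
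\end{align}
The soft output is $s(\mathbf{o}[l])$, where $s$ is the sigmoid. Rounding it gives the decoded bit $\mathbbm{1}(\mathbf{o}[l]\geq0)$.

It is convenient to allow any decision threshold $\tau$. Let $\theta\in\mathbb{R}^N$ list $\tau$ and all the weights in \eqref{eq:v} and \eqref{eq:o}, and set $f_\theta(\bm\lambda)[l]=\mathbbm{1}(\mathbf{o}[l]\geq\tau)$. Variable node $l$ uses $d_{v_l}^2$ weights in each iteration, so
\begin{align}
N=T\sum_{l=1}^n d_{v_l}^2+|\mathcal{E}|+n+1.\label{eq:N}
\end{align}
The class $\mathcal{F}_T$ of \cite{adiga} consists of the decoders $f_\theta$ with $\tau=0$ and all weights in $[-w,w]$.

The training set $\{(\bm\lambda_i,\mathbf{x}_i)\}_{i=1}^m$ consists of independent copies of a pair $(\bm\lambda,\mathbf{x})$, where $\mathbf{x}\in\{0,1\}^n$ is the transmitted codeword. The BER loss is
\begin{align*}
l_{\mathrm{BER}}(f(\bm\lambda),\mathbf{x})=\frac1n\sum_{l=1}^n\mathbbm{1}\big(f(\bm\lambda)[l]\neq\mathbf{x}[l]\big)\in[0,1].
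\end{align*}
Its expectation is $\mathcal{R}_{\mathrm{BER}}(f)$, and its average over the training set is $\hat{\mathcal{R}}_{\mathrm{BER}}(f)$.

\medskip
\noindent\textbf{Problem Statement.} We seek a bound on $\gap{f}$ that holds for all $f\in\mathcal{F}_T$ simultaneously, and hence for the output of any training algorithm.

\section{Main Results}

We first record the two standard facts that we use.

\begin{definition}[Rademacher complexity]
For a finite set $V\subset\mathbb{R}^m$, let
\begin{align*}
R_m(V)=\mathbb{E}_\sigma\Big[\max_{u\in V}\frac1m\sum_{i=1}^m\sigma_iu_i\Big],
\end{align*}
where $\sigma$ is uniform on $\{-1,1\}^m$.
\end{definition}

\noindent Massart's lemma \cite[Theorem~3.7]{mohri} states that
\begin{align}
R_m(V)\leq\frac{\sqrt{2\log|V|}}{m}\,\max_{u\in V}\|u\|_2.\label{eq:massart}
\end{align}
Let $L\subset[0,1]^m$ be the set of loss vectors $\big(l_{\mathrm{BER}}(f_\theta(\bm\lambda_i),\mathbf{x}_i)\big)_{i=1}^m$, as $\theta$ ranges over $\mathbb{R}^N$. The Rademacher inequality for $[0,1]$-valued losses \cite[Theorem~3.3]{mohri} states that, with probability at least $1-\delta$, every $\theta$ satisfies
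\begin{align}
\gap{f_\theta}\leq2\,\mathbb{E}[R_m(L)]+\sqrt{\frac{\log(1/\delta)}{2m}},\label{eq:rad}
\end{align}
where the expectation is over the training set. It is therefore enough to bound $|L|$, and doing so gives the following.

\begin{proposition}\label{prop}
Consider any Tanner graph and any distribution of $(\bm\lambda,\mathbf{x})$. Let $m\geq2$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every $\theta\in\mathbb{R}^N$ satisfies
\begin{align}
\gap{f_\theta}\leq\sqrt{\frac{6N(T+1)\log m}{m}}+\sqrt{\frac{\log(1/\delta)}{2m}}.\label{eq:prop}
\end{align}
\end{proposition}

\noindent Appendix~\ref{app:prop} contains the proof. The main theorem of \cite{adiga} follows by substituting the value of $N$.

\begin{theorem}\label{thm:main}
Consider a regular code with inputs satisfying $|\bm\lambda[l]|\leq b_\lambda$, and let $\delta\in(0,1)$. Suppose that
\begin{align}
A:=8\sqrt{mn}\,wd_vb_\lambda\geq m^{1/8},\label{eq:range}
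\end{align}
as is the case for all $m$ and $T$ once $8\sqrt{n}\,wd_vb_\lambda\geq1$. Then, with probability at least $1-\delta$, every $f\in\mathcal{F}_T$ satisfies
\begin{align}
\gap{f}\leq\frac4m+\sqrt{\frac{\log(1/\delta)}{2m}}+12\sqrt{\frac{(nd_v^2T+1)(T+1)}{m}\log\big(8\sqrt{mn}\,wd_vb_\lambda\big)}.\label{eq:main}
\end{align}
\end{theorem}

\noindent\textbf{Proof-sketch of Theorem~\ref{thm:main}:} Up to sign, a check node only forwards one of its incoming messages. Once the signs and comparisons made so far are fixed, every message is thus a polynomial in $\theta$. In each of the $T+1$ layers, the new signs and comparisons on the training set have at most $(4mN^2+1)^N$ outcomes (Lemmas~\ref{lem:count} and~\ref{lem:sign}). Hence $|L|\leq m^{3N(T+1)}$ whenever the bound is nontrivial, and \eqref{eq:massart} and \eqref{eq:rad} finish the argument. Appendices~\ref{app:prop}--\ref{app:sign} give the complete proof.

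\begin{remark}[\textbf{Range of the Parameters}]\label{rem:range}
Condition \eqref{eq:range} is not displayed in \cite[Theorem~1]{adiga}. The proof in \cite[Appendix~B]{adiga} instead assumes that $n$, $T$, $d_v$ and $(\sqrt m\,b_\lambda)^{T+1}$ are large enough. For \eqref{eq:range}, the single assumption $n\geq(8wd_vb_\lambda)^{-2}$ suffices. In particular, all $n$, $d_v$, $T$ and $m$ are covered when $wb_\lambda\geq1/8$.

We make no claim about \eqref{eq:main} for $A<m^{1/8}$, although Proposition~\ref{prop} still applies there. Some condition is unavoidable, because \eqref{eq:main} is undefined for $A<1$ and false for $A=1$.

To see the latter, send a uniform codeword of the single parity check code by BPSK, with additive noise of density $\frac12e^{-|z|}$. Then $d_v=1$ and $b_\lambda=2$, and the signs of the channel outputs are wrong independently with probability $q=1/(2e)$. Let $\hat q_l$ be the fraction of training words with a wrong sign in position $l$. Taking $\mathbf{W}_3=0$ and $\mathbf{W}_4[l,l]=\pm w$, a decoder can keep or flip the channel decision in each position. Some $f\in\mathcal{F}_T$ therefore has gap $\frac1n\sum_l|\hat q_l-q|$. As $n\to\infty$, this converges in probability to $\mu_m=\mathbb{E}|\hat q_1-q|$, which is of order $m^{-1/2}$. Fix $m$ with $\mu_m>5/m$, put $\delta=e^{-2/m}$, and choose $w$ so that $A=1$. The right side of \eqref{eq:main} is then $5/m$, and it is exceeded with probability tending to one.
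\end{remark}

\begin{remark}[\textbf{Soft Outputs and Frame Errors}]
If $\tau$ is random with distribution function $s$, then
\begin{align*}
\big|s(\mathbf{o}[l])-\mathbf{x}[l]\big|=\Pr\nolimits_\tau\big(\mathbbm{1}(\mathbf{o}[l]\geq\tau)\neq\mathbf{x}[l]\big).
\end{align*}
So the gap for the soft loss $\frac1n\sum_l|s(\mathbf{o}[l])-\mathbf{x}[l]|$ is an average over $\tau$ of BER gaps. Since Proposition~\ref{prop} is uniform in $\tau$, both it and Theorem~\ref{thm:main} hold for this loss too. They also hold for the frame error rate, since the proof uses only that the loss is a $[0,1]$-valued function of $(f(\bm\lambda),\mathbf{x})$.
\end{remark}

\noindent The same substitution gives the bound for irregular codes in \cite[Theorem~2]{adiga}; see Appendix~\ref{app:thm}.

\begin{theorem}\label{thm:irr}
For an arbitrary Tanner graph, suppose that \eqref{eq:range} holds with $d_v=\max_ld_{v_l}$, and let $\delta\in(0,1)$. With probability at least $1-\delta$, every $f\in\mathcal{F}_T$ satisfies
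\begin{align*}
\gap{f}\leq\frac4m+\sqrt{\frac{\log(1/\delta)}{2m}}+12\sqrt{\frac{(T+1)^2\sum_{l}d_{v_l}^2}{m}\log A}.
\end{align*}
\end{theorem}

\begin{remark}[\textbf{Unbounded Log-likelihood Ratios}]
Proposition~\ref{prop} places no bound on $\bm\lambda$. It applies to the Gaussian channel at every signal-to-noise ratio, without the tail probability that is added in \cite[Theorem~3]{adiga}.
\end{remark}

\section{Conclusions}

The generalization bound for NBP decoders follows from counting their decisions on the training set. Apart from the number of weights, the count uses only that variable nodes are linear and that check nodes forward a message up to sign. The second property fails for the sum-product rule. Whether hard decisions under that rule obey a bound of the same order is a natural question for future work.

\begin{appendices}

\section{Proof of Proposition~\ref{prop}}\label{app:prop}

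If $m\leq3N$, the right side of \eqref{eq:prop} is at least $\sqrt{4\log2}>1$, and there is nothing to prove. Otherwise $4mN^2+1\leq m^3$. The decoded words determine the loss vector, so Lemma~\ref{lem:count} gives $|L|\leq m^{3N(T+1)}$.

Subtracting $1/2$ from every coordinate leaves $R_m(L)$ unchanged and makes every vector have norm at most $\sqrt m/2$. By \eqref{eq:massart},
\begin{align*}
2R_m(L)\leq\sqrt{\frac{2\log|L|}{m}}\leq\sqrt{\frac{6N(T+1)\log m}{m}}
\end{align*}
for every training set. Now apply \eqref{eq:rad}. \qed

\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:irr}}\label{app:thm}

For $m=1$ both bounds exceed one, so let $m\geq2$. Put $P=nd_v^2T+1$ for Theorem~\ref{thm:main}, and $P=(T+1)\sum_ld_{v_l}^2$ for Theorem~\ref{thm:irr}. Since $n\leq|\mathcal{E}|\leq\sum_ld_{v_l}^2$, equation \eqref{eq:N} gives $N\leq3P$ in both cases. Condition \eqref{eq:range} says that $\log m\leq8\log A$. Hence
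\begin{align*}
6N(T+1)\log m\leq144\,P(T+1)\log A,
\end{align*}
and both theorems follow from Proposition~\ref{prop}. \qed

\section{Counting the decisions of NBP decoders}\label{app:count}

The \textit{pattern} of real polynomials $q_1,\dots,q_M$ at a point $\theta$ is the vector $\big(\mathbbm{1}(q_j(\theta)\geq0)\big)_{j=1}^M$.

\begin{lemma}\label{lem:count}
Fix $\bm\lambda_1,\dots,\bm\lambda_m\in\mathbb{R}^n$. As $\theta$ ranges over $\mathbb{R}^N$, the tuple $(f_\theta(\bm\lambda_1),\dots,f_\theta(\bm\lambda_m))$ takes at most $(4mN^2+1)^{N(T+1)}$ values.
\end{lemma}

\begin{proof}
Put $D=2mN^2$ and $K=(2D+1)^N$. We claim that, for $0\leq t\leq T$, there is a partition of $\mathbb{R}^N$ into at most $K^t$ sets with the following property: on each set, and for each of the $m$ inputs, every entry of $\mathbf{p}_t$ equals a polynomial in $\theta$ of degree at most $t$. This holds for $t=0$ because $\mathbf{p}_0=\mathbf{0}$.

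Take a set of the partition for $t-1$. By \eqref{eq:v}, every entry of $\mathbf{v}_t$ equals a polynomial of degree at most $t$ on this set. Split the set according to the pattern of the polynomials
\begin{align*}
\mathbf{v}_t[e]\quad(e\in\mathcal{E}),\qquad\qquad\mathbf{v}_t[e]^2-\mathbf{v}_t[e']^2\quad(e,e'\in\mathcal{E},\ e\neq e'),
\end{align*}
listed for all $m$ inputs. These are $m|\mathcal{E}|^2$ polynomials of degree at most $2T$. Their degrees sum to at most $D$, because $T|\mathcal{E}|\leq N$. By Lemma~\ref{lem:sign} there are at most $K$ parts. On each part, and for each input, the signs of the entries of $\mathbf{v}_t$ and the order of their magnitudes are fixed. So \eqref{eq:p} reads $\mathbf{p}_t[e]=\pm\mathbf{v}_t[e']$, with the same sign and the same edge $e'$ throughout the part. This proves the claim.

On each set of the partition for $T$, the $mn$ quantities $\mathbf{o}[l]-\tau$ equal polynomials of degree at most $T+1$, by \eqref{eq:o}. Their pattern is the tuple of decoded words. Their degrees sum to at most $mn(T+1)\leq D$, so by Lemma~\ref{lem:sign} the tuple takes at most $K$ values on the set. The total is at most $K^{T+1}$.
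\end{proof}

\section{Bound on the number of patterns of polynomials}\label{app:sign}

The following is the weak form of Warren's theorem mentioned in the introduction. The shift by $\eta$ in its proof is the usual way of removing zeros; see \cite{ab}. All constants, including zero, are given degree zero.

\begin{lemma}\label{lem:sign}
Real polynomials $q_1,\dots,q_M$ in $N$ variables whose degrees sum to at most an integer $D$ have at most $(2D+1)^N$ patterns on $\mathbb{R}^N$.
\end{lemma}

\begin{proof}
Choose one witness point for each pattern. Let $r_j=q_j+\eta$, where $\eta>0$ is so small that negative values at witnesses stay negative. Then no $r_j$ vanishes at a witness, and distinct witnesses give distinct sign vectors $(\sign r_j)_j\in\{-1,1\}^M$. Choose $\epsilon>0$ so small that
\begin{align*}
F(\theta)=\prod_{j=1}^Mr_j(\theta)^2-\epsilon\sum_{k=1}^N\theta_k^{2D+2}
\end{align*}
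is positive at every witness. The product has degree at most $2D$, so $F(\theta)\to-\infty$ as $\|\theta\|_2\to\infty$.

Let $\sigma$ be the sign vector of a witness. Then $F$ attains a positive maximum on the closed set $\{\theta:\sigma_jr_j(\theta)\geq0\text{ for all }j\}$. Since $F\leq0$ wherever some $r_j$ vanishes, a maximizer satisfies all these inequalities strictly. It is therefore a critical point of $F$ with sign vector $\sigma$. We obtain a finite set $Z$ of distinct critical points, one for each pattern.

At every point of $Z$,
\begin{align*}
\theta_k^{2D+1}=\frac{1}{(2D+2)\epsilon}\,\frac{\partial}{\partial\theta_k}\prod_{j=1}^Mr_j(\theta)^2\qquad(1\leq k\leq N),
\end{align*}
and the right side has degree less than $2D+1$. So a monomial with an exponent above $2D$ agrees on $Z$ with a polynomial of smaller total degree. By induction on the degree, every polynomial agrees on $Z$ with a linear combination of the $(2D+1)^N$ monomials whose exponents are all at most $2D$. By interpolation, every real function on the finite set $Z$ is the restriction of a polynomial. These monomials thus span $\mathbb{R}^Z$, and $|Z|\leq(2D+1)^N$.
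\end{proof}

\end{appendices}
\end{document}
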